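# Blind Holdouts for Adaptive Ad Load Design: Lower Bounds, Optimal Size, and Timing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rashid and Yoganarasimhan (2026) set ad load with a sliding-window rule supported by static cohorts. Tuned to the variation budget $V$, it has dynamic regret $\tilde O(V^{1/4}T^{3/4})$ over $T$ rounds. We determine how far this guarantee can be improved when $V$ is unknown and advertisers can react at once to each search reported to them. The answer depends on the number of *blind* searches, whose occurrence and outcome are withheld from advertisers. For a fixed number of ad loads, and up to logarithmic factors, $T^{1/2}$ blind searches from randomly arriving static cohorts are necessary and sufficient to attain the minimax rate $V^{1/3}T^{2/3}$ for all $1\le V\le T$. If the platform can schedule its blind searches, the threshold is $T^{1/3}$. For the rate $V^{1/4}T^{3/4}$, the thresholds are $T^{1/4}$ and $T^{1/6}$. The lower bounds cover every policy, even if blind searches are never disclosed. The matching policy needs them withheld for only $2T^{1/3}$ rounds.

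**Keywords:** Ad load, Non-stationary bandits, Holdout design, Lower bounds

## 1 Introduction

### 1.1 Ad Load in Responsive Markets

Sponsored slots earn revenue and displace organic results. Rashid and Yoganarasimhan (2026), henceforth RY, show that the best number of slots for a query changes as advertisers come and go. Their e-LAAL architecture tracks this number with a greedy sliding-window rule. Small static cohorts, each held at one ad load, keep every option supplied with data.

RY's Theorem 1 tunes the window and the cohort share to the total drift $V$ in mean rewards. Their §9.1 counts advertisers' responses in bids, budgets and participation as part of that drift. A platform cannot easily know such drift in advance, because it depends on what the platform does.

### 1.2 Research Agenda and Challenges

We ask three questions. First, which rates are attainable in a responsive market without knowing $V$? Second, how much does it help to hide static cohorts from advertisers? Third, could a more flexible holdout do better?

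There are two difficulties. Advertisers who react to outcomes can cancel the serial correlation that would reveal drift. Also, searches from a small cohort arrive so far apart that the market may change many times between them.

### 1.3 Our Approach and Findings

First, we construct a two-state market in which an advertiser sometimes backs off after a sale and steps up after a miss. Its reported rewards, taken alone, look stationary. We bound the information that each blind search adds under any policy.

Second, we give a policy that matches this bound. Its main test correlates each blind search with the reported searches that follow it.

Together, these results determine the trade-off among holdout size, drift, and any allowance of at least $T^{2/3}$ for regret in stationary markets. Table 1 lists the main consequences.

**Table 1.** Blind searches necessary and sufficient for one policy to attain a rate at every $V\in[1,T]$. The number of loads is fixed, logarithms are omitted, and disclosure is delayed by at least $2T^{1/3}$ rounds.

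| Target rate | Static cohorts | Scheduled holdout |
|---|---|---|
| $V^{1/4}T^{3/4}$ (RY) | $T^{1/4}$ | $T^{1/6}$ |
| $V^{1/3}T^{2/3}$ (minimax) | $T^{1/2}$ | $T^{1/3}$ |

### 1.4 Contributions and Implications

For theory, we give the exact polynomial amount of concealed data needed to remove the cost of not knowing $V$. To our knowledge, this quantity has not been studied before. For design, we identify a new use for static cohorts. When blinded, they can check whether the adaptive arm is keeping up with the market, and a traffic share of $T^{-1/2}$ is enough.

## 2 Related Literature

Three lines of work are closest to ours.

The first is non-stationary bandits. Besbes, Gur and Zeevi (2014) establish the rate $V^{1/3}T^{2/3}$ for known $V$. Chen et al. (2019) and Wei and Luo (2021) attain it without knowing $V$ when the means are fixed in advance. We attain it when the means respond to the platform, using the smallest possible holdout.

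The second concerns adaptive adversaries. Marinov and Zimmert (2021) and Qian and Wei (2026) show that optimal static and switching regret are incompatible against them. A recent preprint on predictable drift (arXiv:2612.50364) centers losses at a posterior mean so that feedback looks stationary. Burke (1956) is a classical instance of an output stream that hides a changing state. Our hard market uses this known idea, and the no-holdout case of our bounds belongs to this line. Our contribution is the dependence on the size, timing and disclosure delay of the holdout.

The third concerns side samples. Avner, Mannor and Shamir (2012) decouple observation from play, and Dwork et al. (2015) protect a holdout from an adaptive analyst. Our side samples are too few to change the minimax rate. They matter because the market cannot react to them.

Our policy borrows inverse-gap sampling (Abe and Long, 1999; Foster and Rakhlin, 2020), window selection by intersecting confidence intervals (Lepski, 1990; Goldenshluger and Nemirovski, 1997), and quadratic detection statistics (Ingster and Suslina, 2003).

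## 3 Problem Setup

### 3.1 Background

Fix a query and $K\ge2$ ad loads. As in RY, revenue and conversions are combined into a reward in $[0,1]$. Round $t=1,\dots,T$ has three steps.

1. The market fixes a reward distribution for each load $i$, with mean $\mu_{t,i}$.
2. The platform observes this round's blind searches, at most one per load.
3. The platform chooses a load $a_t$ for one reported search and observes its reward $Y_t$.

Given the distributions, rewards are drawn independently. The market learns $(a_t,Y_t)$ at the end of round $t$. It learns of a blind search in round $t$ only at the end of round $t+d-1$, where $d\in\{1,2,\dots,\infty\}$.

**Definition 1 (Responsive market).** A market chooses its distributions from a private random seed and everything it has learned. It belongs to $\mathcal M(V)$ if $\sum_{t\ge2}\max_i|\mu_{t,i}-\mu_{t-1,i}|\le V$ along every history.

**Definition 2 (Holdout of size $n$).** Under *static cohorts*, each round independently has one blind search with probability $n/T$, and its load is uniform. Under a *scheduled holdout*, the platform chooses the rounds and loads adaptively, using at most $n$ blind searches in expectation in every market.

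Independent cohort arrivals correspond to RY's Assumption E2. Cohorts that are reported as usual amount to randomizing $a_t$. Thus e-LAAL with ordinary reporting is a policy with $n=0$.

### 3.2 Problem Definition

A blind search escapes real-time budget control and may go unbilled, so we charge it the largest possible loss. For a given policy, let
$$
\mathrm{Reg}(V)=\sup_{\mathcal M(V)}\mathbb E\Big[\sum_{t=1}^T\big(\max_i\mu_{t,i}-\mu_{t,a_t}\big)+\#\{\text{blind searches}\}\Big].
$$
The platform does not know $V$. It has an allowance $B$ for $\mathrm{Reg}(0)$. Throughout,
$$
T^{2/3}\le B\le T,\qquad 0\le n\le B,\qquad 1\le V\le T.
$$
The notation $\tilde O,\tilde\Omega$ hides powers of $\log T$ and constants depending on $K$.

## 4 Adaptive Ad Load Design with Blind Holdouts

### 4.1 Architecture and Traffic Allocation

The policy runs in epochs, each with a target regret $r$ per round. An epoch starts with no data and is divided into batches of $b=2/r$ rounds. For each power of two $\ell\in[1,b]$, a batch is further divided into *blocks* of length $\ell$. Let $L=C_0\log(KT)$ for a large absolute constant $C_0$.

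**Forecasts.** At the start of a batch, consider the epoch's reported rewards on load $i$. Let $I_0=[0,1]$, and let $I_k$ be the interval of radius $2\sqrt{L/k}$ around the mean of the last $k$ rewards. Take the largest available $k$ for which $I_0\cap\dots\cap I_k$ is nonempty. The forecast $f_i$ is the midpoint of this intersection.

**Allocation.** Let $i^+$ maximize $f_i$, and let $G_i$ be the smallest of $r,2r,\dots,1$ that is at least $f_{i^+}-f_i$. Give each $i\ne i^+$ probability $p_i=r/(KG_i)$, and give $i^+$ the rest. These quantities stay fixed during the batch and satisfy
$$
p_i\ge \frac r{KG_i},\qquad \sum_ip_iG_i\le2r,\qquad \frac{G_i-r}2\le f_{i^+}-f_i\le G_i. \tag{1}
$$

**Static cohorts.** Put $w=n/(KT)$, so $w\le p_i$. When a blind search arrives, a fair coin labels it *copied* or *silent*. If it is copied, $a_t$ is its load. If it is silent, draw $a_t\sim p$. If none arrives, choose $j$ with probability
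$$
\frac{p_j(1-Kw/2)-w/2}{1-Kw}.
$$
Summing over these cases shows that $a_t$ has law $p$. Given $a_t$, a silent search on load $i$ has probability $w/2$.

**Scheduled holdout.** Draw $a_t\sim p$. For each load $i$ and each $\ell$, audit each block independently with probability $w'=n/(KT\log_2(4T))$. An audit places a blind search on load $i$ in every round of the block, and overlapping audits share searches. The expected total is at most $n$. An audited block is *flagged* if its mean blind reward differs from $f_i$ by more than $2\sqrt{L/\ell}$.

### 4.2 Tests and Algorithm

A *cell* is a pair $(i,G)$. Let $S$ be the rounds in the epoch's completed batches that have $G_i=G$, and let $J$ range over the length-$\ell$ blocks in $S$. Write $f_t$ for the forecast of load $i$ in round $t$, and $Y_t'$ for a blind reward. Define
$$
X_t=\frac{\mathbf 1\{a_t=i\}}{p_i}(Y_t-f_t),\qquad Z_t=\frac2w\mathbf 1\{\text{silent search on }i\}(Y'_t-f_t),
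$$
$$
P_t=\frac2w\mathbf 1\{\text{copied search on }i\}(Y'_t-f_t)(Y_t-f_t).
$$

**Table 2.** Tests for a cell. If $n<1$, only Test 1 is used.

| Test | Design | Scales | Statistic $U$ | Noise level $D$ |
|---|---|---|---|---|
| 1 | both | $2G/r\le\ell\le b$ | $\frac1\ell\sum_J\sum_{s,t\in J,\,s\ne t}X_sX_t$ | $\frac Gr\sqrt{T/\ell}$ |
| 2 | static | $G/(nr)\le\ell\le b$ | $\frac1\ell\sum_J\sum_{s,t\in J,\,s\le t}Z_sX_t$ | $T\sqrt{G/(nr\ell)}+T/n$ |
| 3 | static | $\ell=1$ | $\sum_{t\in S}P_t$ | $T/\sqrt n$ |
| 4 | scheduled | $\ell\le b$ | (number of flagged blocks)$/w'$ | $T/n$ |

**Algorithm 1.**

1. Start with the smallest $r\in\{1,\frac12,\frac14,\dots\}$ that is at least $B/T$.
2. Run a batch as in §4.1, then evaluate the tests for every cell and scale.
3. If $r<1$ and some test has $U>\Lambda(GrT+D)$, raise an alarm, double $r$, and start a new epoch.
4. Return to step 2 until round $T$.

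The polylogarithmic factor $\Lambda$ depends only on $K$ and $T$. It is fixed in Lemma B.3.

### 4.3 Why Blinding Helps

The following account is informal. Suppose a slightly inferior load fluctuates with amplitude $\alpha$. A policy with allowance $B$ tries it about $B/\alpha$ times. The market can erase the evidence from each try at a variation cost of $\alpha^2$, or $\alpha B$ in total. At $B=T^{2/3}$, the resulting regret $\alpha T$ exceeds the minimax rate once $\alpha$ exceeds $T^{-1/6}$.

A blind search leaves evidence that the market does not erase. It stays correlated with about $1/\alpha$ later tries, each carrying information $\alpha^4$. Static cohorts therefore need $\alpha^{-3}$ searches. A run of consecutive blind searches measures the fluctuation directly and needs only $\alpha^{-2}$.

### 4.4 Theoretical Guarantees

Let $z=\min\{1,V/B\}$. With $1/0=\infty$, define
$$
\Delta=\begin{cases}\min\{z,\,(z/n)^{1/4}\}&\text{for static cohorts},\\ \min\{z,\,n^{-1/2}\}&\text{for a scheduled holdout}.\end{cases}
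$$

**Theorem 1 (Lower bound).** *There is an absolute $c>0$ such that, under either design and for any $d$, every policy with $\mathrm{Reg}(0)\le B$ satisfies*
$$
\mathrm{Reg}(V)\ge\max\{cV^{1/3}T^{2/3},\ cT\Delta-11B\}.
$$
*For finite $d$, this also holds with $\Delta$ replaced by $\Delta_d=\min\{z,(nd)^{-1/4}\}$.*

*Proof.* See Appendix A.

**Theorem 2 (Matching upper bound).** *If $d\ge2T/B$, then under either design Algorithm 1 satisfies, simultaneously for all $V\in[1,T]$,*
$$
\mathrm{Reg}(V)=\tilde O\big(B+V^{1/3}T^{2/3}+T\Delta\big).
$$
*In particular, $\mathrm{Reg}(0)\le\mathrm{Reg}(1)=\tilde O(B)$.*

*Proof.* See Appendix B.

The term $T\Delta$ is the cost of not knowing $V$. It stays unchanged until the holdout reaches $z^{-3}$ static searches or $z^{-2}$ scheduled ones, and then it falls.

**Corollary 1 (Optimal holdout size).** *Fix $\gamma\in[1/4,1/3]$ and let $\kappa=\gamma^2/(1-\gamma)$. Consider the goal $\mathrm{Reg}(V)=\tilde O(V^\gamma T^{1-\gamma})$ for all $V\in[1,T]$.*

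*(a) The goal requires $n=\tilde\Omega(T^{3\kappa})$ with static cohorts and $n=\tilde\Omega(T^{2\kappa})$ with a scheduled holdout. For finite $d$, both designs also require $nd=\tilde\Omega(T^{4\kappa})$.*

*(b) If $d\ge2T^\gamma$, the sizes $n=T^{3\kappa}$ and $n=T^{2\kappa}$, respectively, suffice.*

*Proof.* See Appendix C.

## 5 Discussion and Robustness

**Disclosure delay.** At the minimax rate, a scheduled holdout of size $T^{1/3}$ needs delay $\tilde\Omega(T^{1/3})$, so our delay is also optimal. For static cohorts of size $T^{1/2}$, we only place the required delay between $T^{1/6}$ and $T^{1/3}$, up to logarithms.

**Scope.** The holdout lower bounds use a market that can respond before the next round. They do not apply to means fixed in advance, and we do not derive the response from an auction equilibrium. As in RY, regret is measured against the means that actually occur. Algorithm 1 replaces RY's greedy rule, so Theorem 2 is not a guarantee for e-LAAL itself. We have not optimized constants or the dependence on $K$.

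## 6 Conclusion

In a responsive market, RY's guarantee can be improved to the minimax rate without knowledge of the drift. With static cohorts this takes about $\sqrt T$ blind searches. Scheduling lowers the requirement to about $T^{1/3}$, and no schedule does better.

## Appendix A: Lower Bound

**Rewards.** Load 2 has Bernoulli rewards with mean $(1+\alpha\theta_t)/2$. Load 1 pays $1/2+\alpha/4$ surely, and other loads pay zero. The stationary market $\mathbb P_0$ has $\theta_t\equiv0$.

**The responsive market.** Set
$$
\alpha=\Delta/1000,\qquad u=z/1000,\qquad \nu=uB/T,
$$
so $\alpha\le u\le10^{-3}$. Under $\mathbb P_1$, the state $\theta_1$ is uniform on $\{\pm1\}$. After round $t$ the market takes these steps in order.

1. If $a_t=2$ and $2Y_t-1=\theta_t$, flip the state with probability $\alpha/(1+\alpha)$.
2. If $a_t=2$, redraw the state uniformly with probability $u$.
3. Redraw the state uniformly with probability $\nu$.

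We impose the variation budget later. Let $\beta$ be the conditional mean of the state under $\mathbb P_1$, given the platform's current information. Let $\beta_t$ be its value at the start of round $t$. In sums over searches, $\beta$ is evaluated just before the search.

**Lemma A.1 (Information in the holdout).** *For every policy,*
$$
u\,\mathbb E_1\sum_{\text{reported on }2}\beta^2+\nu\,\mathbb E_1\sum_t\beta_t^2\le\alpha^2n.
$$

*Proof.* Encode a reward on load 2 as $y\in\{\pm1\}$. It has conditional probability $(1+\alpha\beta y)/2$. After a blind search, Bayes' rule gives $\beta'=(\beta+\alpha y)/(1+\alpha\beta y)$. Hence
$$
\mathbb E[\beta'^2]-\beta^2=\frac{\alpha^2(1-\beta^2)^2}{1-\alpha^2\beta^2}\le\alpha^2.
$$
After a reported search and step 1, the joint probability of outcome $y$ and state $y$ is $(1+\beta y)/4$. Therefore
$$
\beta'=\frac{(1-\alpha)\beta}{1+\alpha\beta y},\qquad|\beta'|\le|\beta|.
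$$
Step 2 multiplies the belief by $1-u$, so the search and steps 1–2 lower $\beta^2$ by at least $u\beta^2$. Step 3 lowers it by at least $\nu\beta_{t+1}^2$. Since $\beta^2$ starts at zero and stays nonnegative, the expected decreases cannot exceed the expected increases. ∎

**Lemma A.2 (Indistinguishability).** *The laws of the platform's transcript under $\mathbb P_0$ and $\mathbb P_1$ are within $0.001$ in total variation.*

*Proof.* We have $\mathrm{kl}(\frac{1+x}2,\frac12)\le x^2$. By the chain rule, $\mathrm{KL}(\mathbb P_1\|\mathbb P_0)\le\alpha^2\mathbb E_1\sum\beta^2$, summed over all searches on load 2. By Lemma A.1, reported searches contribute at most $\alpha^4n/u$.

With static cohorts, a blind search arrives independently with probability at most $B/T=\nu/u$. Lemma A.1 then bounds the blind contribution by $\alpha^4n/u$ as well, and $\alpha^4n/u\le10^{-9}$.

With a scheduled holdout, each of the two contributions is at most $\alpha^2n\le10^{-6}$. Pinsker's inequality finishes both cases. ∎

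**Proof of Theorem 1.**

*The term $T\Delta$.* Let $N_2$ count reported searches on load 2, and put $N=\lceil40B/\alpha\rceil$, so $\alpha N\le41B$. Each such search costs $\alpha/4$ under $\mathbb P_0$. Markov's inequality gives $\mathbb P_0(N_2\ge N)\le0.1$, and hence $\mathbb P_1(N_2\ge N)\le0.101$.

Up to the $N$th such search, or round $T$ if earlier, the expected variation is at most
$$
\alpha\big[N(\alpha+u)+\nu T\big]\le83uB\le0.083V.
$$
Let $\mathcal E$ be the event that $N_2<N$ and the total variation is at most $V$. Then $\mathbb P_1(\mathcal E)\ge0.8$.

Let $H$ count rounds with $\theta_t=1$. Lemma A.1 gives
$$
\frac1T\,\mathbb E_1\sum_t\beta_t^2\le\frac{\alpha^2n}{uB}\le10^{-3}.
$$
Since $\mathbb E_1\theta_t=\mathbb E_1\beta_t$, Cauchy–Schwarz yields $\mathbb E_1H\ge0.48T$. Thus $\mathbb E_1[H\mathbf 1_{\mathcal E}]\ge0.28T$.

Now freeze the market just before its variation would exceed $V$. The frozen market lies in $\mathcal M(V)$ and agrees with $\mathbb P_1$ on $\mathcal E$. Each round with $\theta_t=1$ and $a_t\ne2$ costs at least $\alpha/4$, so
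$$
\mathrm{Reg}(V)\ge\frac\alpha4(0.28T-N)\ge0.07\alpha T-11B.
$$

*Finite delay.* Take $\alpha=\Delta_d/1000$, and let the market also redraw its state whenever a blind search is disclosed. This adds at most $\alpha n\le0.001V$ to the expected variation. It resets $\beta$ to zero, so Lemma A.1 still holds.

Fix $t>d$ and condition on the history through round $t-d$. Consider the last blind search in that history. If there is none, or it has been disclosed, then $\beta=0$ at the end of round $t-d$. Otherwise $\beta$ is reset at a known time before round $t$. In both cases, and also for $t\le d$, at each step of round $t$,
$$
\mathbb E_1\beta^2\le\alpha^2\,\mathbb E_1\#\{\text{blind searches in rounds }t-d+1,\dots,t\}.
$$
A round has at most two searches on load 2, so $\mathrm{KL}\le2\alpha^4nd\le2\cdot10^{-12}$. The rest of the argument is unchanged.

*The minimax term.* We follow Besbes, Gur and Zeevi (2014). Redraw $\theta$ uniformly every $h=\lceil(T/V)^{2/3}\rceil$ rounds, with $\alpha=1/(4\sqrt h)$ and no other changes. The variation is at most $\alpha T/h\le V$. Between redraws there are at most $2h$ observations of load 2. The two states are therefore separated by divergence at most $2h\cdot3\alpha^2=3/8$, and by total variation below $1/2$. Each choice is wrong with probability at least $1/4$, so regret is at least $\alpha T/16$. ∎

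## Appendix B: Regret Guarantee

**Concentration.** Fix a market in $\mathcal M(V)$ and condition on its seed. Write $x\lesssim y$ for $x\le C_KL^Cy$, with $C$ absolute. In every epoch, $r^3T\ge1$ and $r\le G\le1$.

We use Freedman's (1975) inequality, with a union bound over dyadic variance levels. For at most $T$ martingale differences bounded by $R$, with conditional variances $\sigma_t^2$, every partial sum satisfies
$$
|\text{sum}|\le C\Big(\sqrt{L\textstyle\sum\sigma_t^2}+LR\Big) \tag{F}
$$
except with probability $T^{O(1)}e^{-L}$. It follows that a sum of $[0,R]$-valued terms and the sum of their conditional means are each $\lesssim$ the other plus $R$.

By Azuma's inequality, the average noise is at most $\sqrt{L/k}$ in absolute value over any $k$ consecutive reported searches on one load, and over any audit of length $k$.

We use polynomially many such events. For large $C_0$ they all hold with probability at least $1-1/T$, and we work on that event. If a predictable multiplier is bounded only on this event, we replace it by zero whenever it exceeds the bound before applying (F).

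**Order of exposure.** Since $b\le2T/B\le d$, no blind search is disclosed before its batch ends. Condition on earlier batches and on the current batch's reported searches. This determines all means in the batch. By §4.1, the $Z_t$ are then independent with means $\mu_{t,i}-f_t$, and the audit coins keep their original law. We may therefore also apply (F) by exposing each batch's reported searches first and its holdout second. We call this the *reported-first order*.

**Notation.** Fix an epoch, a cell $(i,G)$ and the end of a batch. Put $e_t=\mu_{t,i}-f_t$ and $\xi_t=X_t-e_t$. On $S$, the $\xi_t$ are martingale differences whose size and conditional variance are $\lesssim G/r$.

For a block $J$, let $\bar e_J$ be the average of $e_t$ and let $v_J=\max_{s,t\in J}|e_s-e_t|$. Forecasts are constant on blocks, so $v_J\le1$ and $\sum_Jv_J\le V$. Define
$$
Q_\ell=\sum_J\ell\,\bar e_J^2\ \le\ Q_1=\sum_{t\in S}e_t^2.
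$$

**Lemma B.1 (Forecast error).** *If $V\le r^3T$, then $Q_1\lesssim GrT$.*

*Proof.* Call a reported search on load $i$ a *pull*. Fix $x\in(0,1]$ and $k=\lceil16L/x^2\rceil$, so $x/5\le\sqrt{L/k}\le x/4$. For a round $t$, let $s$ be the $k$th most recent pull before its batch, if there is one.

Suppose the variation over $[s,t]$ is at most $x/5$. Then $\mu_{t,i}\in I_0\cap\dots\cap I_k$. Hence $f_t\in I_k$ and $|e_t|\le x$.

Mark the epoch's first round and each round at which cumulative variation reaches a new multiple of $x/5$. Every pull with $|e_t|>x$ is among the first $k+b$ pulls from some mark onward. There are therefore at most $(1+5V/x)(17L/x^2+b)$ such pulls. Integrating,
$$
\sum_{\text{pulls}}e_t^2\le r^2T+\int_r^12x\Big(1+\frac{5V}x\Big)\Big(\frac{17L}{x^2}+b\Big)dx\lesssim r^2T+\frac Vr\lesssim r^2T.
$$
By (F), also $\sum_tp_ie_t^2\lesssim r^2T$. On $S$ we have $p_i\ge r/(KG)$, which gives the claim. ∎

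**Lemma B.2 (What the tests measure).** *Let $\varepsilon=V\sqrt{\ell G/r}$ for Test 1, $\varepsilon=\sqrt{\ell VT/n}$ for Test 2, and $\varepsilon=0$ otherwise.*

*(a) Every test has $U\lesssim Q_1+D+\varepsilon$.*

*(b) Tests 1–3 have $Q_\ell\lesssim U_++D+\varepsilon$.*

*(c) For Test 4, the number of blocks with $|\bar e_J|>3\sqrt{L/\ell}$ is $\lesssim U+D$.*

*Proof.* **Test 1.** Within $J$, let $M_t$ be the partial sums of $\xi$, starting from zero, and let $M_J$ be their final value. Let $e_J^0$ be the first error in $J$. Expanding $(\sum X_t)^2-\sum X_t^2$ shows that $J$ contributes
$$
\Big[\ell\bar e_J^2-\frac1\ell\sum_{t\in J}e_t^2\Big]+2(\bar e_J-e_J^0)M_J+2\sum_{t\in J}\xi_t\Big(e_J^0+\frac{M_{t-1}-e_t}\ell\Big).
$$
We have $\ell\ge2$ and $\frac1\ell\sum_{t\in J} e_t^2\le\bar e_J^2+v_J^2$. So the brackets sum to a value in $[Q_\ell/2-V,\,Q_\ell]$, and $V\le\varepsilon$.

Because $\ell\ge G/r$, (F) gives $|M_t|\lesssim\sqrt{\ell G/r}$. The middle terms therefore total $\lesssim\varepsilon$ in absolute value.

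The last terms form a martingale. Its predictable multipliers have size
$$
\lesssim|\bar e_J|+v_J+\sqrt{G/(r\ell)}\lesssim1.
$$
Its variance is thus $\lesssim(G/r)(Q_\ell+\ell V)+D^2$, and its increments are $\lesssim G/r\le D$. By (F) and $V\ge1$, its size is $\lesssim\sqrt{Q_\ell D}+\varepsilon+D$. The arithmetic–geometric mean inequality gives (a) and (b).

**Test 2.** For $s,t\in J$, put
$$
A_t=\sum_{s\in J,\,s\le t}Z_s,\qquad g_s=\frac1\ell\sum_{t\in J,\,t\ge s}e_t.
$$
Then
$$
U=\frac1\ell\sum_{t\in S}A_t\xi_t+\sum_{s\in S}Z_sg_s.
$$
Given the past, $Z_t$ is independent of $(a_t,Y_t)$. Exposing $Z_t$ first makes the first sum a martingale. By (F), each block has $\lesssim1$ silent searches, since $w\ell\le1$, and there are $\lesssim n$ in total. Hence $|A_t|\lesssim T/n$ and $\sum A_t^2\lesssim\ell T^2/n$. The variance is $\lesssim T^2G/(nr\ell)\le D^2$. The increments are $\lesssim TG/(nr\ell)\le D$, because $nr\ell\ge G$. So the first sum has size $\lesssim D$.

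For the second sum, use the reported-first order. Its conditional means add up to
$$
\sum_se_sg_s=\frac{Q_\ell}2+\frac{Q_1}{2\ell}\in[Q_\ell/2,\,Q_1].
$$
Since $|g_s|\le\min\{1,|\bar e_J|+v_J\}$, (F) bounds its deviation by $\lesssim\sqrt{(Q_\ell+\ell V)T/n}+T/n$. As $T/n\le D$, claims (a) and (b) follow as before.

**Test 3.** The term $P_t$ has conditional mean $e_t^2$, and its size and variance are at most $2/w$. By (F), $|U-Q_1|\lesssim T/\sqrt n$.

**Test 4.** A flagged block has $\ell\bar e_J^2\ge1$, and at most $Q_\ell$ blocks have this property. Every audited block with $|\bar e_J|>3\sqrt{L/\ell}$ is flagged. Apply (F), in the reported-first order, to the audit coins of these two sets of blocks. Since $1/w'\lesssim T/n$, this gives (a) and (c). ∎

**Lemma B.3 (No false alarms).** *There is a polylogarithmic $\Lambda$ such that no alarm occurs in an epoch with $V\le r^3T$.*

*Proof.* For Test 1, $\varepsilon\le2r^2T\le2GrT$. For Test 2, $\varepsilon\le\ell V+T/n\le2GrT+D$. Lemmas B.1 and B.2(a) now give $U\lesssim GrT+D$ for every test. The hidden factor depends only on $K$ and $T$. Take $\Lambda$ larger than it. ∎

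**Lemma B.4 (Error before an alarm).** *Let $\rho=r+(V/T)^{1/3}+\Delta$. If no alarm is raised at the end of a batch, then every cell satisfies*
$$
W:=\sum_{t\in S}(|e_t|-G/2)_+\lesssim\rho T.
$$

*Proof.* We may assume $\rho<1$, so every test has $U\lesssim GrT+D$. We have $|e_t|\le|\bar e_J|+v_J$ and, for $x\ge0$, $(x-G/2)_+\le\rho+x^2/(G+\rho)$. Hence
$$
W\le\ell V+\rho T+Q_\ell/(G+\rho).
$$
It suffices to find a scale with
$$
\ell V\lesssim\rho T\quad\text{and}\quad Q_\ell\lesssim(G+\rho)\rho T. \tag{2}
$$
Put $\zeta=V/(rT)\le V/B$. We will use $V\le\rho^3T$ and $\sqrt{G\rho^3}\le(G+\rho)\rho$.

*Case 1: $\zeta\le\rho$.* Let $m_*=\min\{(\rho/\zeta)^2,1/G\}\ge1$, and let $m$ be the power of two in $(m_*,2m_*]$. Test 1 is run at $\ell=mG/r$. At this scale,
$$
\ell V=mG\zeta T\le2\rho T,\qquad \varepsilon=G\zeta T\sqrt m\le2G\rho T,\qquad D=\sqrt{GT/(rm)}.
$$
If $m_*=1/G$, then $D\le G\sqrt{T/r}\le GrT$. Otherwise, $\zeta\le\rho^3/r$ gives
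$$
D\le\frac\zeta\rho\sqrt{\frac{GT}r}\le\rho^2\sqrt{\frac{GT}{r^3}}\le T\sqrt{G\rho^3}.
$$
Lemma B.2(b) yields (2).

In the remaining cases $\zeta>\rho$. Then $\Delta\le\rho<\min\{1,\zeta\}\le z$, so $\Delta$ equals the second term in its definition.

*Case 2: static cohorts and $\zeta\ge1$.* Here $z=1$ and $n\ge\rho^{-4}$. Test 3 has $D\le\rho^2T$, so (2) holds with $\ell=1$.

*Case 3: static cohorts and $\rho<\zeta<1$.* Here $n\ge\zeta/\rho^4\ge\rho^{-3}$. The number $\rho T/V=\rho/(r\zeta)$ lies in $[1,1/r]$. Let $\ell$ be the power of two in $[\rho T/V,2\rho T/V)$. Then $nr\ell\ge\rho^{-3}\ge G$, so Test 2 is run at this scale. It has
$$
D\le T\sqrt{G\rho^3}+\rho^3T,\qquad\varepsilon\le2\rho^2T,
$$
and (2) follows.

*Case 4: scheduled holdout and $\zeta>\rho$.* We bound $W$ directly. Here $n\ge\rho^{-2}$. Also $\rho rT<V\le\rho^3T$, so $r<\rho^2$.

Let $x_0=6\sqrt L\rho$. For $x\in[x_0,1]$, take the power of two $\ell\in[36L/x^2,72L/x^2)$. Then $\ell<2/\rho^2<b$. A round with $|e_t|>x$ lies in a block with $|\bar e_J|>x/2\ge3\sqrt{L/\ell}$, or in one of at most $2V/x$ blocks with $v_J>x/2$. By Lemma B.2(c),
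$$
\#\{t\in S:|e_t|>x\}\lesssim x^{-2}\big(GrT+\rho^2T+V/x\big).
$$
The quantity $W$ is the integral of this count over $x\in[G/2,1]$. Bounding the count by $T$ below $x_0$ gives
$$
W\lesssim x_0T+rT+\rho T+V/\rho^2\lesssim\rho T.\qquad∎
$$

**Proof of Theorem 2.** In a given round, write $e_i=\mu_i-f_i$ and $g_i=f_{i^+}-f_i$, and let $i^*$ be a best load. By (1), the conditional expected regret is
$$
e_{i^*}-g_{i^*}+\sum_ip_i(g_i-e_i)\le4r+2\sum_i(|e_i|-G_i/2)_+.
$$
In each epoch, apply Lemma B.4 at the last batch end with no alarm, if there is one, and sum over the $O(K\log T)$ cells. At most $b\le2rT$ rounds of the epoch remain. The epoch therefore costs $\lesssim rT+V^{1/3}T^{2/3}+T\Delta$.

By Lemma B.3, every epoch has $r\le2\max\{B/T,(V/T)^{1/3}\}$. There are $O(\log T)$ epochs. Blind searches add at most $n\le B$ in expectation, and failure of the concentration event adds at most one. ∎

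## Appendix C: Holdout Size

Let $a=T^{-\kappa}$. Then $(aT^{-\gamma})^\gamma=a$ and $T^{-\gamma}\le a$.

**Proof of Corollary 1(a).** Suppose $\mathrm{Reg}(V)\le\Gamma V^\gamma T^{1-\gamma}$ for all $V\in[1,T]$, where $\Gamma\ge1$ is polylogarithmic. Set $B=\Gamma T^{1-\gamma}\ge\mathrm{Reg}(0)$. If $n>B$, there is nothing to prove, because $B\ge T^{4\kappa}$.

Otherwise take $z=C\Gamma^2a$ and $V=zB$, for a large constant $C$. For large $T$ these values are admissible. Theorem 1 gives
$$
c\Delta\le\Gamma(V/T)^\gamma+11B/T\le12C^{1/3}\Gamma^2a<cz.
$$
Thus $\Delta<z$. This forces $n>z^{-3}$ for static cohorts and $n>z^{-2}$ for a scheduled holdout. The same argument with $\Delta_d$ gives $nd>z^{-4}$. ∎

**Proof of Corollary 1(b).** Take $B=T^{1-\gamma}$, with $n=a^{-3}$ for static cohorts or $n=a^{-2}$ for a scheduled holdout. In both cases $n\le B$. Put $x=V/(aB)$, so $(V/T)^\gamma=ax^\gamma$.

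If $x\le1$, then $\Delta\le ax\le ax^\gamma$. If $x>1$, then $\Delta\le ax^{1/4}\le ax^\gamma$ under either design. The other two terms in Theorem 2 are also at most $V^\gamma T^{1-\gamma}$. ∎
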